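# Exact convergence orders for two-layered kernels: What a learned linear layer can achieve

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layered kernels compose a radial kernel with a learned linear map. They are known to converge faster when the map removes directions along which the target is constant, but it has been unclear which functions profit and by how much. For Matérn kernels of integer Sobolev order, we bound the interior interpolation error of every smooth function $f$ from above and below, uniformly over the linear maps that the sample resolves. Up to logarithms, the best such map gives the error $n^{-\rho(f)}$. The order $\rho(f)$ is determined by the differential equations that $f$ satisfies, and it takes only finitely many values. Leave-one-out cross validation attains this order, even with local batches of polylogarithmic size.

For the exponential kernel in odd dimension $d$, functions of $r$ linear features reach the order $(d+1)/r$. This exceeds the saturation order $(r+1)/r$ of the same kernel in $r$ variables. Many functions without any inactive direction reach the same order. Conversely, if $f$ solves no equation from an explicit family, then no linear map and no choice of centers improves the order.

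## 1 Introduction

The accuracy of a radial kernel interpolant depends on the metric in which distances are measured. Wenzel, Marchetti and Perracchione [1] proposed to learn this metric. Their two-layered kernel $\Phi(A(x-z))$ has a matrix $A$ as its first layer, which is trained by cross validation on mini-batches and then handed to a greedy algorithm. For a Matérn kernel of smoothness $\nu$, they show that the error bound improves from $n^{-\nu/d}$ to $n^{-\nu/r}$ if the target depends on $r$ linear features and $A$ annihilates all other directions.

Their experiments raise three further questions. Which functions gain in the rate, and which only in the constant? What is the effect of singular values that are small but nonzero, as the learned ones are? How does the outcome depend on the batch size?

For a fixed kernel or a scalar shape parameter, the classical theory [2] has since been sharpened considerably. Smooth functions can be approximated with order up to $2\nu+d$ in the fill distance, and saturation occurs there [3, 4, 5]. The dependence on one length scale is tracked in [6, 7]. Upper bounds for linearly transformed kernels go back to [8]. In statistical learning, a linear layer is known to recover the relevant subspace or to mitigate the curse of dimensionality for multi-index models [9, 10, 11]. We are not aware of a result that identifies the order of interpolation with an optimized matrix for an individual function.

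This paper answers the three questions for the error away from the boundary, when $\tau=\nu+d/2$ is an integer.

1. **The exact order.** Every $f\in C^{2\tau}$ has an order $\rho(f)$, given by a finite-dimensional minimization problem. The best resolved layer has error $n^{-\rho(f)}$ up to logarithms (Theorems 3.1 and 3.4). A layer is *resolved* if the spacing of the transformed points is below both the kernel length scale and the thickness of the transformed domain.
2. **The functions that profit.** Nondegenerate functions of $r$ features have $\rho(f)=(2\nu+d)/r$, above the saturation order $(2\nu+r)/r$ in $r$ variables. Inactive directions should therefore be shrunk by a factor of about $n^{-1/r}$, and each of them then raises the order. Directions in which $f$ is harmonic serve equally well (Theorem 3.5). A converse holds over all matrices and all centers (Theorem 3.3).
3. **Cross validation attains the order.** For nondegenerate functions of $r$ features it also recovers $r$ and the active subspace. A layer trained on $m$ random points and used with $n\ge m$ centers has error $m^{-\rho}(m/n)^{2\tau/d}$ up to logarithms. Nearest-neighbor batches of polylogarithmic size give the full rate (Theorem 3.6 and Corollary 3.2).

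Several ingredients have earlier sources. The decay argument in Lemma 3.1 follows Matveev [12] and Hangelbroek, Narcowich and Ward [13]. Interior superconvergence for a fixed kernel is discussed in [14], and the link between saturation and the differential equation of the kernel is classical [15]. Minimizing a local error over shapes of fixed volume is familiar from anisotropic finite elements [16]. Nearest-neighbor cross validation is used in [17].

Section 2 fixes the notation, and Section 3 contains the results and their proofs. Section 4 applies them to test functions from [1]. Section 5 states what remains open.

## 2 Background information

### 2.1 Kernel approximation

Let $\Omega\subset\mathbb R^d$ be bounded and open. We write $B(x,t)$ for open balls, $B_t=B(0,t)$, and $\Omega(\delta)=\{x:B(x,\delta)\subset\Omega\}$. Throughout, $\nu>0$ and
$$\tau=\nu+d/2\in\mathbb N .$$
This covers the exponential kernel, $\nu=1/2$, in odd dimensions. If $2\nu+d$ is an odd integer, appending one independent uniform coordinate to the inputs restores the assumption.

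The Matérn function $\Phi(y)=c\,|y|^\nu K_\nu(|y|)$ is normalized so that $(1-\Delta)^\tau\Phi$ is the Dirac measure. It is the reproducing kernel of $H^\tau(\mathbb R^d)$ for the inner product
$$\langle u,v\rangle=\sum_{k=0}^\tau\binom\tau k\int\nabla^ku\cdot\nabla^kv ,$$
see [2]. We write $\|\cdot\|_H$ for its norm and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$.

The target $f\in C^{2\tau}(\mathbb R^d)$ does not vanish identically on $\Omega$. After a cutoff away from $\overline\Omega$, we may assume that it has compact support. Constants $c,C>0$ may depend on $d,\tau,\Omega,f$ and the sampling density. They never depend on the matrix, the centers or their number.

Let $A$ be invertible with singular values $\sigma_1\ge\dots\ge\sigma_d$, and put $\varsigma(A)=\min\{1,\sigma_d\}$. For finite $X\subset\overline\Omega$, the two-layered interpolant of $f$ is
$$s_{A,X}=\sum_{x_j\in X}\alpha_j\Phi(A(\cdot-x_j)).$$
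The function $S=s_{A,X}\circ A^{-1}$ is an orthogonal projection of $F=f\circ A^{-1}$. Hence
$$\|S\|_H,\ \|F-S\|_H\le\|F\|_H\le C|\det A|^{1/2}\varsigma(A)^{-\tau},\qquad \langle S,\psi\rangle=\sum_j\alpha_j\psi(Ax_j).\tag{1}$$
With $\Delta_\Sigma=\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$, the chain rule gives
$$(1-\Delta)^\tau F=(L_Af)\circ A^{-1},\qquad L_A=\big(1-\Delta_{(A^\top A)^{-1}}\big)^\tau .\tag{2}$$

Finally, fix $\psi_0\in C_c^\infty(B_1)$ with $0\le\psi_0\le\psi_0(0)=1$. For $0<t\le1$, the bump $\psi_{y,t}=\psi_0((\cdot-y)/t)$ satisfies
$$\|\psi_{y,t}\|_H^2\le Ct^{d-2\tau},\qquad |(1-\Delta)^\tau\psi_{y,t}|\le Ct^{-2\tau}.\tag{3}$$

### 2.2 Greedy kernel methods and cross validation

Greedy methods add one center at a time from a candidate set. The $P$-greedy rule maximizes the power function, and the geometric greedy rule maximizes the distance to the current centers [18]. We measure this distance by $|A(x-z)|$. The $f$-greedy rule maximizes the residual.

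Leave-one-out errors are given by Rippa's formula [19],
$$\alpha_j=\|\chi_j\|_H^2\,\big(f(x_j)-s_{A,X\setminus\{x_j\}}(x_j)\big).\tag{4}$$
Here $\chi_j$ is the function of least norm that equals one at $Ax_j$ and vanishes at the other points of $AX$.

## 3 The order of two-layered interpolation

We first define the order of a function and then show that it governs the error. Afterwards we compute it for structured targets and prove that cross validation attains it.

### 3.1 Resolved layers and the order of a function

For invertible $A$ and $t\ge1$, define
$$h_t(A)=\Big(\frac{|\det A|}{t}\Big)^{1/d},\qquad \mathcal A(t)=\{A:h_t(A)\le\varsigma(A)\},\qquad J_f(A)=|\det A|^{2\tau/d}\|L_Af\|_2 .$$
The number $h_n(A)$ is the typical spacing of $n$ points in $A\Omega$. We call the matrices in $\mathcal A(n)$ *resolved* by $n$ points. This is the usual requirement of a sufficiently small fill distance, made uniform in $A$. The sets $\mathcal A(n)$ increase and exhaust the invertible matrices. Note that $n^{-2\tau/d}J_f(A)=h_n(A)^{2\tau}\|L_Af\|_2$.

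**Theorem 3.1.** *For $t\ge 1$ let*
$$M_f(t)=\min\big\{\|(a-\Delta_\Sigma)^\tau f\|_2:\ 0\le a\le1,\ 0\preceq\Sigma\preceq I,\ \det\Sigma=t^{-2}\big\}.$$
*Then $M_f(t)=t^{-2\tau/d}\inf_{\mathcal A(t)}J_f$, and exactly one of the following holds.*

1. *$M_f(t)=0$ for all large $t$. In this case we put $\rho(f)=\infty$.*
2. *$M_f(t)\sim c\,t^{-\rho(f)}$ as $t\to\infty$, with $c>0$ and $\rho(f)\ge2\tau/d$.*

*In the second case, $\rho(f)$ belongs to a finite set of rational numbers that depends only on $d$ and $\tau$.*

**Proof.** With $h=h_t(A)$, the map $A\mapsto(a,\Sigma)=(h^2,h^2(A^\top A)^{-1})$ sends $\mathcal A(t)$ onto the admissible pairs with $a>0$. A right inverse is $A=\sqrt a\,\Sigma^{-1/2}$. Since $(a-\Delta_\Sigma)^\tau=h^{2\tau}L_A$, the identity follows by continuity in $a$. The choice $A=I$ gives $M_f(t)\le Ct^{-2\tau/d}$.

Let $Q$ be the Gram matrix in $L^2(\Omega)$ of the derivatives $D^\beta f$, $|\beta|\le2\tau$. The squared objective is a polynomial in $(Q,a,\Sigma)$. By the Tarski–Seidenberg theorem, its minimum $y(Q,t)$ is a semialgebraic function of $(Q,t)$. A semialgebraic function of one variable either vanishes eventually or is asymptotic to a nonzero multiple of a rational power [20]. This gives the dichotomy.

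The graph of $y$ is described by sign conditions on finitely many polynomials, which depend only on $d$ and $\tau$. Fix $Q$, and let $p(t,y)$ be the product of those polynomials that do not then vanish identically. A graph has empty interior, so $p(t,y(Q,t))=0$. Two distinct monomials $t^iy^j$ and $t^{i'}y^{j'}$ of $p$ must therefore grow at the same rate. Thus $2\rho(f)=(i-i')/(j-j')$, and the degree of $p$ is bounded in terms of $d$ and $\tau$. ∎

All norms on the space $V_f=\operatorname{span}\{D^\beta f|_\Omega:|\beta|\le2\tau\}$ are equivalent. Hence $\rho(f)$ depends only on which homogeneous constant coefficient equations of order at most $2\tau$ are solved by $f$. By scaling, $\rho(f)=\infty$ exactly when $(a-\Delta_\Sigma)^\tau f=0$ on $\Omega$ for some $a\ge0$ and $\Sigma\succ0$.

We call a function *nondegenerate* on an open set if it is not annihilated there by any operator $(a-\Delta_\Sigma)^\tau$ with $a\ge0$, $\Sigma\succeq0$ and $(a,\Sigma)\ne(0,0)$.

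### 3.2 Convergence analysis

From now on we abbreviate
$$\ell=\log n,\qquad h_n=h_n(A),\qquad \Omega_n=\Omega(1/\ell),\qquad \mathcal A_n^*=\mathcal A(n\ell^{-5d}),\qquad \eta_n=\exp(-\ell^2).$$
The sets $\Omega_n$ exhaust $\Omega$, and $\eta_n$ decays faster than every power of $n$. The condition $A\in\mathcal A_n^*$ means $h_n\le\varsigma(A)\ell^{-5}$.

#### 3.2.1 Upper bound

The transformed domain may be very thin. We therefore need an estimate that involves only a ball around the evaluation point.

**Lemma 3.1.** *There are $b,c,C>0$, depending only on $d$ and $\tau$, with the following property. Let $0<h\le1$ and $R\ge bh$, and let the finite set $Y$ meet every ball of radius $h$ contained in $B_R$. Suppose that $e\in H^\tau(\mathbb R^d)$ vanishes on $Y\cap B_R$. Suppose also that $\langle e,\psi\rangle=\int w\psi$ for all $\psi\in H^\tau$ that are supported in $B_R$ and vanish on $Y$. Then*
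$$|e(0)|\le Ch^{2\tau}\|w\|_{L^\infty(B_R)}+Ch^{\tau-d/2}\exp(-cR/h)\,\|e\|_H .$$

**Proof.** Put $u(z)=e(hz)$, $W=h^{2\tau}\|w\|_{L^\infty(B_R)}$, $R_0=4\tau^2$ and $b=2R_0+1$. Every ball $B\subset B_{R/h}$ of radius $R_0$ satisfies
$$\|u\|_{H^\tau(B)}\le C\|\nabla^\tau u\|_{L^2(B)}.\tag{5}$$
To see this, use the Bramble–Hilbert lemma and the Sobolev embedding. They give a polynomial $p$ of degree below $\tau$ such that the right-hand side bounds $u-p$ in $H^\tau(B)$ and in $L^\infty(B)$. Each point of $B$ is within distance $2$ of a zero of $u$ in $B$. Markov's inequality $|\nabla p|\le\tau^2R_0^{-1}\|p\|_{L^\infty(B)}$ then yields $\|p\|_{L^\infty(B)}\le2\|u-p\|_{L^\infty(B)}$, and (5) follows.

Let $D$ be a ball or annulus with $D+B_{2R_0}\subset B_{R/h}$. Squaring (5) and integrating over all centers in $D+B_{R_0}$ gives
$$\|u\|^2_{H^\tau(D)}\le C\int_{D+B_{2R_0}}|\nabla^\tau u|^2 .\tag{6}$$

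Write $I(t)=\int_{B_t}|\nabla^\tau u|^2$, and let $2b\le t\le R/h-b$. Choose $\zeta\in C_c^\infty(B_{t+1})$ equal to one on $B_t$, with $C^\tau$ norm bounded independently of $t$. Testing with $(\zeta u)(\cdot/h)$ gives
$$\sum_{k=0}^\tau\binom\tau k h^{2(\tau-k)}\int\nabla^ku\cdot\nabla^k(\zeta u)\le W\int|\zeta u| .$$
The ball $B_t$ contributes at least $I(t)$ to the left-hand side. Since $h\le1$, the annulus $B_{t+1}\setminus B_t$ contributes at most $C\|u\|^2_{H^\tau(B_{t+1}\setminus B_t)}$ in absolute value. By (6),
$$I(t-b)\le C_1\big(I(t+b)-I(t-b)\big)+CWt^{d/2}I(t+b)^{1/2}.$$
Young's inequality turns this into
$$I(t-b)\le\theta I(t+b)+CW^2t^d,\qquad \theta=\frac{C_1+1/2}{C_1+1}<1 .$$
Iterating over $t=2b,4b,\dots$ gives $I(b)\le CW^2+C\theta^{R/(2bh)}I(R/h)$. Finally, $|u(0)|^2\le CI(b)$ by (5), and $I(R/h)\le h^{2\tau-d}\|e\|_H^2$. ∎

We call a set *$(A,h)$-dense* if it meets every ellipsoid $z+A^{-1}B_h$ contained in $\Omega$. We also define the neighborhood $\mathcal E_n(x)=x+A^{-1}B_{\ell^4h_n}$.

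**Theorem 3.2.** *Fix $C_0\ge1$ and let $n$ be large. Let $A\in\mathcal A_n^*$, and let the finite set $X\subset\overline\Omega$ be $(A,h)$-dense with $h_n\le h\le C_0\ell h_n$. Then every $x\in\Omega_n$ satisfies*
$$|f(x)-s_{A,X}(x)|\le Ch^{2\tau}\|L_Af\|_2+\eta_n .$$
*Moreover, $|s_{A,X}(x)-s_{A,X'}(x)|\le\eta_n$ for $X'=X\cap\mathcal E_n(x)$.*

**Proof.** Put $R=\ell^4h_n$. Then $R\le\sigma_d/\ell$, so $\mathcal E_n(x)\subset\Omega$. Also $R/h\ge\ell^3/C_0$ and $h\le\varsigma(A)$. Apply Lemma 3.1 on $B(Ax,R)$ with $Y=AX$ and $e=F-S$. By (1) and (2), its hypothesis holds with $w=(L_Af)\circ A^{-1}$. Norm equivalence on $V_f$ gives $\|L_Af\|_\infty\le C\|L_Af\|_2$. Furthermore, by (1),
$$h^{\tau-d/2}\|e\|_H\le C\big(|\det A|/h^d\big)^{1/2}\big(h/\varsigma(A)\big)^\tau\le C\sqrt n .$$
The remainder is thus at most $C\sqrt n\exp(-c\ell^3/C_0)\le\eta_n$. For the last claim, use the same argument with $e=(s_{A,X}-s_{A,X'})\circ A^{-1}$ and $w=0$. ∎

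#### 3.2.2 Lower bound

We use two elementary facts.

**(F1)** There is $\delta_0\in(0,1]$ such that each nonzero $w\in V_f$ has constant sign and satisfies $|w|\ge c\|w\|_2$ on some ball of radius $\delta_0$ inside $\Omega(\delta_0)$. Indeed, each $w$ in the unit sphere of $V_f$ has such a ball for some radius and some constant. The same ball works for nearby $w$, and the sphere is compact.

**(F2)** If $G$ is invertible and $\|G\|\le\delta_0/2$, then a ball of radius $\delta_0$ contains at least $(\delta_0/4)^d/|\det G|$ disjoint translates of $GB_1$. Indeed, take a maximal disjoint family with centers in the concentric ball of radius $\delta_0/2$. The doubled ellipsoids cover that ball.

**Theorem 3.3.** *Let $s(x)=\sum_{j=1}^n\alpha_j\Phi(Ax-y_j)$ with arbitrary $\alpha_j\in\mathbb R$ and $y_j\in\mathbb R^d$.*

1. *If $A\in\mathcal A(n)$, then $\|f-s\|_{L^1(\Omega(\delta_0))}\ge c\,n^{-2\tau/d}J_f(A)$.*
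2. *If $f$ is nondegenerate on $\Omega$, then $\|f-s\|_{L^1(\Omega(\delta_0))}\ge c\,n^{-2\tau/d}$ for every matrix $A$, including singular ones.*

**Proof.** For the first part we may assume $\|L_Af\|_2>0$. Put $t=\delta_0h_n/8$. By (F2), the ball given by (F1) for $L_Af$ contains at least $2^dn$ disjoint ellipsoids $D=z+A^{-1}B_t$, each of volume $c/n$. At least $n$ of them contain none of the points $A^{-1}y_j$. On such an ellipsoid $L_As=0$, so $\psi=\psi_{Az,t}\circ A$ satisfies
$$c\,|D|\,\|L_Af\|_2\le\Big|\int\psi\,L_Af\Big|=\Big|\int(f-s)L_A\psi\Big|\le Ct^{-2\tau}\int_D|f-s| .$$
Summing over these ellipsoids proves the claim.

For the second part, first let $A$ be invertible. Let $L=(a-\Delta_\Sigma)^\tau$ be the positive multiple of $L_A$ with $a+\operatorname{tr}\Sigma=1$. Nondegeneracy and compactness give $\|Lf\|_2\ge c$. Repeat the argument with $L$ and with Euclidean balls of radius $t=\delta_0n^{-1/d}/8$, using $|L\psi_{z,t}|\le Ct^{-2\tau}$. Singular matrices follow by continuity, keeping $\alpha_j$ and $y_j$ fixed. ∎

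The centers and coefficients are arbitrary, so both bounds apply to $f$-greedy interpolants and to least squares fits.

#### 3.2.3 Random and greedy centers

Let $x_1,x_2,\dots$ be independent points of $\Omega$ with a common density that is bounded above and below by positive constants. Put
$$X_n=\{x_1,\dots,x_n\},\qquad E_n(A)=\|f-s_{A,X_n}\|_{L^\infty(\Omega_n)} .$$
A learned matrix depends on the sample, so we need geometric information that holds for all matrices at once.

**Lemma 3.2.** *There is $C_0\ge1$ such that, almost surely, the following holds for all large $n$ and all $A\in\mathcal A(n)$.*

1. *With $h=C_0\ell^{1/d}h_n$, every ellipsoid $z+A^{-1}B_h\subset\Omega$ contains at least two points of $X_n$.*
2. *Every set $\mathcal E_n(z)$, $z\in\Omega$, contains at most $C\ell^{4d}$ points of $X_n$.*
3. *At most $Cn\ell^{-3d}$ indices $j\le n$ satisfy $|A(x_j-x_i)|<\ell^{-3}h_n$ for some $i<j$.*

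**Proof.** The matrix $G=h_nA^{-1}$ belongs to $\mathcal G=\{G:\|G\|\le1,\ |\det G|=1/n\}$, and $\|G^{-1}\|\le n$ on this set. Choose nets of mesh $1/(4n)$ in $\mathcal G$ and in $\Omega$, with at most $Cn^{d^2+d}$ pairs $(G',z')$ in total. For the pair nearest to $(G,z)$, both $G^{-1}G'$ and its inverse have norm at most $5/4$. Both $G^{-1}$ and $G'^{-1}$ map $z-z'$ to a vector of length at most $1/4$. Hence
$$GB_1\subset2G'B_1,\qquad z'+\tfrac t2G'B_1\subset z+tGB_1\subset z'+2tG'B_1\quad(t\ge1).$$
It therefore suffices to treat the net elements, with radii changed by a factor of two.

In the first claim, the count is binomial with mean at least $cC_0^d\ell$. In the second, its mean is at most $C\ell^{4d}$. In the third, index $j$ is counted with probability at most $C\ell^{-3d}$ given $x_1,\dots,x_{j-1}$, so the count is dominated by a binomial variable.

Chernoff's inequality bounds the three failure probabilities by $\exp(-cC_0^d\ell)$, $\exp(-c\ell^{4d})$ and $\exp(-cn\ell^{-3d})$. For large $C_0$, a union bound and the Borel–Cantelli lemma finish the proof. ∎

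We can now state the main result.

**Theorem 3.4.** *Almost surely, for all large $n$ and all $A\in\mathcal A_n^*$,*
$$c\,n^{-2\tau/d}J_f(A)\le E_n(A)\le C\,(\ell/n)^{2\tau/d}J_f(A)+\eta_n .\tag{7}$$
*If $\rho=\rho(f)$ is finite, then*
$$c\,n^{-\rho}\le\inf_{A\in\mathcal A(n)}E_n(A)\le C\,(\log n)^{5d\rho}\,n^{-\rho}.$$
*If $\rho(f)=\infty$, the infimum is at most $\eta_n$. The same bounds hold for the error in $L^p(\Omega_n)$, $1\le p\le\infty$.*

**Proof.** The upper bound in (7) follows from Theorem 3.2 and Lemma 3.2(1). The lower bound follows from Theorem 3.3(1), since $\Omega(\delta_0)\subset\Omega_n$ for large $n$. It holds in $L^1$ and on all of $\mathcal A(n)$. Now apply Theorem 3.1, with $t=n$ for the lower bound and $t=n\ell^{-5d}$ for the upper bound. ∎

For greedily selected centers, the logarithmic factor in (7) disappears.

**Corollary 3.1.** *Let $n$ be large and $A\in\mathcal A_n^*$. Let $Z\subset\overline\Omega$ be a compact $(A,h_n)$-dense candidate set with at least $n$ points, for example $Z=\overline\Omega$. Let $X$ consist of the first $n$ geometric greedy centers or, if $\nu=1/2$, the first $n$ $P$-greedy centers. Then*
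$$c\,n^{-2\tau/d}J_f(A)\le\|f-s_{A,X}\|_{L^\infty(\Omega_n)}\le Cn^{-2\tau/d}J_f(A)+\eta_n .$$

**Proof.** For $\nu=1/2$, the squared power function of a set $Y$ at $y$ is comparable to $\min\{1,\operatorname{dist}(y,Y)\}$. The upper bound comes from using only the nearest center. The lower bound comes from the bump in (3).

Put $\varrho=\max_{z\in Z}\operatorname{dist}(Az,AX)$. For either rule, the points of $AX$ are then separated by $\gamma\min\{1,\varrho\}$, with a constant $\gamma\in(0,1]$. The balls of radius $\frac\gamma2\min\{\varsigma(A),\varrho\}$ around them are disjoint and lie in $A(\overline\Omega+B_1)$. Comparing volumes gives $\min\{\varsigma(A),\varrho\}\le Ch_n$, and hence $\varrho\le Ch_n$ for large $n$. The set $X$ is $(A,h_n+\varrho)$-dense, so Theorems 3.2 and 3.3 apply. ∎

### 3.3 Analysis of the first layer

By Theorem 3.3(2), a first layer can improve the order $2\tau/d$ only if $f$ solves a possibly degenerate elliptic equation. The next theorem quantifies the gain from such equations.

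**Theorem 3.5.** *Let $1\le r<d$.*

1. *Suppose that $(a_0-\Delta_{\Sigma_0})^kf=0$ on $\Omega$, where $a_0\ge0$, $\Sigma_0\succeq0$ has rank $d-r$, and $1\le k\le\tau$. Then $\rho(f)\ge2(\tau-k+1)/r$.*
2. *Suppose that $f(x)=g(Ux)$ on $\Omega$, where $U\in\mathbb R^{r\times d}$ has orthonormal rows and $g$ is nondegenerate on every ball in $U\Omega$. Then*
$$\rho(f)=\frac{2\tau}{r}=\frac{2\nu+d}{r}.$$
3. *In the setting of part 2, let $d-r$ be even. For large $n$, every expansion with $n$ centers and a first layer of rank at most $r$ has error at least $c\,n^{-(2\nu+r)/r}$ in $L^\infty(\Omega_n)$.*

**Proof.** *Part 1.* After scaling, $a_0\le1$ and $\Sigma_0\preceq I$. Let $\Pi$ be the orthogonal projector onto the null space of $\Sigma_0$. For large $t$ and a suitable $\varepsilon=ct^{-2/r}$, the pair $(a_0,\Sigma)$ with $\Sigma=\Sigma_0+\varepsilon\Pi$ is admissible for $M_f(t)$. The binomial theorem gives
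$$(a_0-\Delta_\Sigma)^\tau f=\sum_{j<k}\binom\tau j(-\varepsilon\Delta_\Pi)^{\tau-j}(a_0-\Delta_{\Sigma_0})^jf=O(\varepsilon^{\tau-k+1}).$$

*Part 2.* Part 1 with $a_0=0$, $\Sigma_0=I-U^\top U$ and $k=1$ gives $\rho(f)\ge2\tau/r$. Conversely,
$$(a-\Delta_\Sigma)^\tau f=\big((a-\Delta_{U\Sigma U^\top})^\tau g\big)\circ U .$$
Nondegeneracy, homogeneity and compactness therefore imply
$$\|(a-\Delta_\Sigma)^\tau f\|_2\ge c\,\|U\Sigma U^\top\|^\tau .\tag{8}$$
Let $\lambda_1\le\dots\le\lambda_d\le1$ be the eigenvalues of an admissible $\Sigma$. The Courant–Fischer principle gives $\lambda_r\le\|U\Sigma U^\top\|$, while $t^{-2}=\det\Sigma\le\lambda_r^r$. Thus $M_f(t)\ge ct^{-2\tau/r}$.

*Part 3.* Choose $x_0$ with $Ux_0=0$ and a ball $D\subset\mathbb R^r$ with $x_0+U^\top\overline D\subset\Omega$. On this slice, the target is $g(u)$, and an expansion with centers $z_j$ becomes
$$\sum_j\alpha_j\Phi\big(AU^\top u-A(z_j-x_0)\big).$$
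All arguments of $\Phi$ lie in one $r$-dimensional subspace, which we identify isometrically with $\mathbb R^r$. There $\Phi$ is a multiple of the Matérn function of order $\tau'=\nu+r/2$, which is an integer. Since $\tau'<\tau$, the function $g$ is also nondegenerate for the exponent $\tau'$. Apply Theorem 3.3(2) on $D$. ∎

The gap between parts 2 and 3 has a geometric explanation. A near-optimal layer compresses the inactive directions until only a polylogarithmic number of points fit across them. The spacing along the active directions is then about $n^{-1/r}$, as for a projection. Locally, however, the points still form a $d$-dimensional cloud, on which the kernel has order $2\nu+d$. Collapsing the cloud lowers that order to $2\nu+r$.

The exponent $2\tau/r$ is also the best possible for any method on the unit ball of $C^{2\tau}$ profiles. Indeed, $n$ projected points always miss an interior ball of radius $cn^{-1/r}$, and that ball supports an admissible bump of height $cn^{-2\tau/r}$.

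### 3.4 Loss function for optimization

We use the leave-one-out loss of [1], without regularization, and omit the validation points near the boundary:
$$\mathrm{CV}_n(A)=\Big(\frac1n\sum_{j\le n,\ x_j\in\Omega_n}e_j^2\Big)^{1/2},\qquad e_j=f(x_j)-s_{A,X^{(j)}}(x_j).$$
In the *full* loss, $X^{(j)}=X_n\setminus\{x_j\}$. In the *local* loss, this set is intersected with $\mathcal E_n(x_j)$.

**Theorem 3.6.** *Almost surely, for all large $n$ and all $A\in\mathcal A_n^*$, both losses satisfy*
$$c\,\ell^{-6\tau-d}\,n^{-2\tau/d}J_f(A)-2\eta_n\le\mathrm{CV}_n(A)\le C(\ell/n)^{2\tau/d}J_f(A)+2\eta_n .$$

**Proof.** By Lemma 3.2(1), deleting one point from $X_n$ leaves an $(A,C_0\ell^{1/d}h_n)$-dense set. Theorem 3.2 then gives the upper bound. It also shows that the full and local values of $e_j$ differ by at most $\eta_n$. It remains to bound the full loss from below, and we may assume $J_f(A)>0$.

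Put $T=\ell^2h_n$ and $q=\ell^{-3}h_n$. By (F2), the ball given by (F1) for $L_Af$ contains at least $cn\ell^{-2d}$ disjoint ellipsoids $z+A^{-1}B_{2T}$. For large $n$, at least half of them contain no point counted in Lemma 3.2(3). Fix one of these, and let $\mathcal I=\{j\le n:|A(x_j-z)|<T\}$.

For $j\in\mathcal I$, we have $x_j\in\Omega_n$, and $Ax_j$ has distance at least $q$ from all other transformed sample points. Thus $|\mathcal I|\le C(T/q)^d$. Comparing $\chi_j$ with $\psi_{Ax_j,q}$ in (3) and (4) gives
$$|\alpha_j|\le Cq^{d-2\tau}|e_j|,\qquad j\in\mathcal I .$$

For $\psi=\psi_{Az,T}$, equation (1) yields
$$\int\psi\,(1-\Delta)^\tau F=\int(F-S)(1-\Delta)^\tau\psi+\sum_{j\in\mathcal I}\alpha_j\psi(Ax_j).$$
We estimate the left-hand side by (F1) and divide by $T^d$. This gives
$$c\,\|L_Af\|_2\le CT^{-2\tau}E_n(A)+Cq^{-2\tau}\max_{j\in\mathcal I}|e_j| .$$
Write $\Lambda=h_n^{2\tau}\|L_Af\|_2=n^{-2\tau/d}J_f(A)$. Multiplying by $h_n^{2\tau}$ and inserting (7), we obtain
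$$c\Lambda\le C\ell^{-4\tau}\big(\ell^{2\tau/d}\Lambda+\eta_n\big)+C\ell^{6\tau}\max_{j\in\mathcal I}|e_j| .$$
For large $n$, the term with $\Lambda$ on the right is absorbed on the left. Hence each of at least $cn\ell^{-2d}$ disjoint ellipsoids contains a validation point with $|e_j|\ge c\ell^{-6\tau}\Lambda-\eta_n$. The lower bound follows. ∎

Let $\hat A_m\in\mathcal A_m^*$ be any approximate minimizer of either loss on the first $m$ points, in the sense that
$$\mathrm{CV}_m(\hat A_m)\le2\inf_{\mathcal A_m^*}\mathrm{CV}_m+\eta_m .$$
Its definition uses no information about $f$ beyond the data.

**Corollary 3.2.** *Let $\rho=\rho(f)<\infty$. Almost surely, for all large $m$ and all $n\ge m$,*
$$c\,m^{-\rho}\Big(\frac mn\Big)^{2\tau/d}\le E_n(\hat A_m)\le(\log n)^C\,m^{-\rho}\Big(\frac mn\Big)^{2\tau/d}.\tag{9}$$
*In the setting of Theorem 3.5(2), the following also holds up to factors $(\log m)^{\pm C}$.*

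1. *The singular values of $\hat A_m$ satisfy $\sigma_i/\sigma_1\approx1$ for $i\le r$ and $\sigma_i/\sigma_1\approx m^{-1/r}$ for $i>r$.*
2. *The angle between the row space of $U$ and the span of the first $r$ right singular vectors is at most $m^{-1/r}$.*

**Proof.** Theorems 3.1 and 3.6 give
$$c\,m^{-\rho}\le m^{-2\tau/d}J_f(\hat A_m)\le(\log m)^Cm^{-\rho}.$$
Since $\mathcal A_m^*\subset\mathcal A_n^*$ for large $m$, estimate (9) follows from (7).

Let $\Sigma=h_m(\hat A_m)^2(\hat A_m^\top\hat A_m)^{-1}$. Its eigenvalues $\lambda_i=h_m(\hat A_m)^2/\sigma_i^2$ are at most one and have product $m^{-2}$. By (8),
$$\lambda_r\le\|U\Sigma U^\top\|\le(\log m)^Cm^{-2/r}.$$
Consequently,
$$\lambda_{r+1}\ge m^{-2}\lambda_r^{-r}\ge(\log m)^{-C},\qquad \lambda_1\ge m^{-2}\lambda_r^{1-r}\ge(\log m)^{-C}m^{-2/r}.$$
This proves the first claim. For a unit vector $v$ in the row space of $U$, let $v'$ be its component along the last $d-r$ right singular vectors. Then $\lambda_{r+1}|v'|^2\le v^\top\Sigma v\le\|U\Sigma U^\top\|$, which proves the second. ∎

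Estimate (9) describes the role of the batch size. A layer resolved by one random batch of size $m$ gains the factor $m^{-(\rho-2\tau/d)}$, and beyond $m$ centers the error decays at the ordinary rate. If $\rho>2\tau/d$, such a batch must have size $n^{1-o(1)}$ to give the full order.

The local loss avoids large linear systems. By Lemma 3.2(2), evaluating it on all $n$ points requires a neighbor search and at most $n$ systems of size $O(\log^{4d}n)$. Its minimizer still attains the order $\rho(f)$.

## 4 Examples on the unit cube

Let $\Omega=(0,1)^d$ with $d\ge3$ odd, and use the exponential kernel as in [1]. Then $2\tau=d+1$.

**A ridge function.** The test function $f_5$ of [1] is a Gaussian in the variable $x_1+\dots+x_5$. A Gaussian solves no nontrivial constant coefficient equation on any interval, so Theorem 3.5 applies with $r=1$. The interior orders are as follows.

| First layer | Order in $n$ |
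|---|---|
| any fixed invertible matrix | $6/5$ |
| any matrix of rank one, with any centers | at most $2$ |
| best resolved matrix, or $\hat A_n$ | $6$ |

**No gain in the order.** The test function $f_7$ of [1] is the sum of a Gaussian in seven variables and a Gaussian in two of them. Suppose that $p(D)f_7=0$ on the cube for a polynomial $p$. By analyticity this holds on $\mathbb R^7$. Outside a plane, the Fourier transform of $f_7$ is a function without zeros, so $p=0$. Hence $f_7$ is nondegenerate. No matrix and no choice of centers improves the order $8/7$, which agrees with the observation in [1] that only the prefactor changes.

**Gain without inactive directions.** In dimension five, the function $\exp(-x_1^2)\,x_2x_3x_4x_5$ is not constant in any direction. It is harmonic in its last four variables, so its order is at least $6$. The same bound holds for $f_5$ plus any polynomial of degree at most five, because the operators $\Delta_\Sigma^3$ used for $f_5$ annihilate such polynomials.

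**The role of the boundary.** For uniform samples, the corner $\{x\in\Omega:\sum_ix_i<n^{-1/d}\}$ has volume $1/(d!\,n)$. It is therefore empty with probability at least $1/2$. It supports a ridge function with bounded $C^{2\tau}$ norm and height $cn^{-2\tau/d}$. With such data, no method can improve the order $2\tau/d$ in the maximum norm on the whole cube, uniformly over these ridge functions. This is why the error is measured on $\Omega_n$.

## 5 Conclusion and outlook

For resolved layers, the single quantity $J_f(A)$ controls both the interior interpolation error and the leave-one-out loss. Minimizing it gives the exact order for every smooth target. The gain comes from differential equations satisfied by the target, of which an inactive direction is the simplest example. Small nonzero singular values can give a strictly higher order than an exact projection.

The results are asymptotic, and the large powers of $\log n$ have not been optimized. Four questions remain open:

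- For degenerate targets, we do not know whether an unresolved layer can exceed the order $\rho(f)$, apart from the case excluded in Theorem 3.5(3).
- For noninteger $\tau$, the operator $L_A$ is nonlocal and the proofs do not apply.
- For $f$-greedy centers, we have proved only the lower bounds.
- Corollary 3.2 concerns approximate global minimizers. We have not shown that gradient descent finds them.
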